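\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}_0}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{coro}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\title{The Rate of the Heterogeneous Synthetic Learner:\\
A Short Proof and a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Synthetic learners estimate a heterogeneous treatment effect (HTE) by
regressing synthetic control imputations on unit features. For $m$ treated
units, $n$ controls, $T_0$ periods before treatment and $T_1$ after it, the
main theorem of Shen, Wan, Cai and Song gives their two-side X-learner a mean
squared error of order $(m^{-1}+n^{-1}+T_0^{-1})T_1^{-1}$. That statement is
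false in general, because the error in the fitted weights does not average
out over time. We give a short proof of the bound with $T_0^{-1}$ in place of
$(T_0T_1)^{-1}$, and an example showing that the change is necessary. For a
fixed set of units, the original rate follows when $T_1=O(T_0)$, and this
range cannot be enlarged. The proof uses only the definition of least squares
and elementary inequalities.
\end{abstract}

\section{Introduction}

Panel data are a common basis for judging policies, and the Synthetic Control
(SC) method \citep{abadie2010} is a standard way to impute their missing
counterfactuals. To learn how an effect varies across units, \citet{shen2022}
combine SC with the X-learner of \citet{kunzel2019}. They call the result the
Heterogeneous Two-side Synthetic X-Learner (H2SXL). Their Theorem~1 asserts
that, for a linear HTE function, its mean squared error is
\begin{equation}\label{eq:claim}
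O_p\big((m^{-1}+n^{-1}+T_0^{-1})\,T_1^{-1}\big).
\end{equation}
Their argument imports the limit distribution of the SC weights, obtained by
\citet{li2020} through projection onto a tangent cone. It continues with trace
computations for a pooled regression and an expansion in the propensity score.

We show that these tools can be avoided. However, \emph{we do not prove
\eqref{eq:claim} in its stated generality, because there it is false.}

\textbf{Contributions.}
First, we prove the corrected rate
\begin{equation}\label{eq:true}
O_p\big((m^{-1}+n^{-1})\,T_1^{-1}+T_0^{-1}\big)
\end{equation}
in less than a page (Appendices~\ref{ap:lemma} and~\ref{ap:upper}). The proof
rests on three facts. The fitted weights fit no worse than the true ones.
After averaging over time, each regression is a scalar weighted sum that
reproduces linear functions. A convex combination of two estimates errs by no
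more than the worse of them. We need no asymptotic normality, positivity or
consistent propensity score.

Second, we recover \eqref{eq:claim} for a fixed set of units when
$T_1=O(T_0)$. We also recover it for all $T_1$ when the post-treatment
outcomes are centered and weakly dependent. The same argument covers the
doubly robust learner with linear regressions.

Third, we exhibit a panel with bounded outcomes, independent over time, in
which the mean squared error is at least $1/(768T_0)$ for all $m=n$ and all
$T_1$. So the last term of \eqref{eq:true} cannot be reduced.

\section{Related Works}

\textbf{Average effects with panel data.}
With one treated unit, it is well understood that $T_0$ limits the attainable
precision. This appears in the limit theory of \citet{li2020}.
\citet{cwz2018} discuss the bias caused by estimated weights and construct a
debiased estimator that is $\sqrt{\min(T_0,T_1)}$-consistent. Our correction
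is the same phenomenon in HTE estimation. Our bound on the weights is the
classical \emph{basic inequality} of least squares
\citep[see][]{buhlmann2011}. \citet[Lemma~2]{cattaneo2021} apply it to SC, and
they also separate the weight error from the post-treatment noise. We claim no
novelty for either device.

\textbf{HTE estimation with non-panel data.}
\citet{kunzel2019} analyze the X-learner for a linear effect by splitting each
imputed effect into signal, noise and first-stage error. \citet{shen2022} use
this splitting for panels, and so do we. Their doubly robust learner builds on
\citet{kennedy2020}.

\textbf{HTE estimation with panel data.}
\citet{levi2024} and \citet{lan2025} study other estimators of heterogeneous
effects. \citet{hoshino2026} treat the dependence created by shared donors in
synthetic difference-in-differences. We know of no other proof, and no earlier
correction, of \eqref{eq:claim}.

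\section{Problem Formulation}

\subsection{Setup}
The treated units are $I_1=\{1,\dots,m\}$ and the controls are
$I_0=\{m+1,\dots,N\}$, where $N=m+n$. Unit $k$ has features
$X_k\in\mathbb{R}^d$ and potential outcomes $Y_{k,t}(0),Y_{k,t}(1)$ for
$t\le T_0+T_1$. The observed outcome $Y_{k,t}$ is $Y_{k,t}(1)$ if $k\in I_1$
and $t>T_0$, and is $Y_{k,t}(0)$ otherwise. As in the original proof, the
\emph{design}, meaning the features and group labels, is held fixed, and all
assumptions and expectations are conditional on it.

A bar denotes an average over the $T_1$ post-treatment periods, and $\F$ is the
$\sigma$-field of the pre-treatment outcomes. We write $\|\cdot\|$ for the
Euclidean or operator norm.

\subsection{Causal Estimand and Model}
The individual effect is $\Delta_{k,t}=Y_{k,t}(1)-Y_{k,t}(0)$, and the target
is $\tau(x)$, its mean for a unit with features $x$. The \emph{donors} of unit
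$k$ are the units of the other group. Let $Z_{k,t}(a)$ and $Z_{k,t}$ be the
vectors of their potential and observed outcomes. The two-side SC model
supplies weights $w_k$ with $\|w_k\|_1\le1$ such that
\begin{equation}\label{eq:model}
Y_{k,t}(a)=w_k'Z_{k,t}(a)+\varepsilon^a_{k,t},
\end{equation}
for $a=0$ if $k\in I_1$, and for $a=0,1$ if $k\in I_0$.

\section{Methodology}

Both learners of \citet{shen2022} start from
\begin{equation}\label{eq:fit}
\hat w_k\in\operatorname*{arg\,min}_{\|w\|_1\le1}
\sum_{t\le T_0}(Y_{k,t}-w'Z_{k,t})^2 .
\end{equation}
For definiteness, ties are broken by least Euclidean norm. The upper bounds do
not use this convention, and they hold for any other radius used in both
\eqref{eq:model} and \eqref{eq:fit}. The imputed effect at time $t>T_0$ is
$\pm(Y_{k,t}-\hat w_k'Z_{k,t})$. Here and below, the upper sign refers to
treated units and the lower sign to controls. Since features do not vary with
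time, regressing these effects on $X_k$ by pooled ordinary least squares (OLS)
is the same as regressing their averages
\[
\tilde\Delta_k=\pm(\bar Y_k-\hat w_k'\bar Z_k).
\]

\textbf{The X-learner (H2SXL).}
Let $\hat\tau_g$ be the OLS fit of $\tilde\Delta_k$ on $X_k$ over $k\in I_g$.
Given a propensity estimate $\hat e(x)\in[0,1]$, set
\[
\hat\tau(x)=\hat e(x)\hat\tau_0(x)+\{1-\hat e(x)\}\hat\tau_1(x).
\]

\textbf{The doubly robust learner (H2SDRL).}
Split the units into sets $J_1,J_2$, and let $\check\tau$ be the OLS fit of
$\tilde\Delta_k$ over $J_1$. Put $q_k=1/\{2\hat e(X_k)\}$ for treated units
and $q_k=1/\{2-2\hat e(X_k)\}$ for controls. Then $\hat\tau_{DR}$ is the OLS
fit of $q_k\tilde\Delta_k+(1-q_k)\check\tau(X_k)$ over $J_2$.

\section{Theory}

We bound the error of the weights, then that of the learners, and finally give
the lower bound. Proofs are in Appendix~\ref{ap:proofs}. Define
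\[
\hat G_k=\frac1{T_0}\sum_{t\le T_0}Z_{k,t}Z_{k,t}',\qquad
S_k=\frac1{T_0}\sum_{t\le T_0}Z_{k,t}\varepsilon^0_{k,t},\qquad
r=\max_k\|\hat w_k-w_k\|.
\]

\begin{assumption}[Pre-treatment period]\label{as:pre}
As $T_0\to\infty$ with $m,n$ fixed, each $\hat G_k$ converges in probability
to a positive definite matrix $G_k$, and $S_k=O_p(T_0^{-1/2})$.
\end{assumption}

This is implied by the fixed-dimensional law of large numbers and central
limit theorem in Assumptions C.1 and C.2 of \citet{shen2022}, once an apparent
misprint is repaired. Their C.2 pairs each residual with the outcomes of its
own group. The analysis of \eqref{eq:fit} needs the untreated residual paired
with the donors. Remark~\ref{rm:literal} shows that the literal reading does
not rescue \eqref{eq:claim}.

\begin{lemma}[Convergence rate for the weights]\label{lm:w}
Under Assumption~\ref{as:pre}, $r=O_p(T_0^{-1/2})$. If also
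\begin{equation}\label{eq:mom}
\E\big(\|S_k\|+\|\hat G_k-G_k\|\big)^4=O(T_0^{-2})\quad\text{for each }k,
\end{equation}
then $\E r^4=O(T_0^{-2})$.
\end{lemma}

\begin{assumption}[Effects and noise]\label{as:noise}
We have $\tau(x)=x'\beta$. The variables
$\zeta_{k,t}=\Delta_{k,t}-\tau(X_k)$ are centered and uncorrelated, with
variance at most $\sigma^2$. Each series $(\varepsilon^a_{k,t})_t$ is centered
and serially uncorrelated, with variance at most $s^2$.
\end{assumption}

\begin{assumption}[Design]\label{as:design}
For $g=0,1$, the least eigenvalue of $|I_g|^{-1}\sum_{k\in I_g}X_kX_k'$ is at
least $\lambda>0$.
\end{assumption}

These two assumptions are contained in the original hypotheses. The original
proof also treats the residual series of distinct units in a group as
uncorrelated. Put $\nu=\sigma+s$ if they are, and $\nu=\sigma+s\sqrt N$
otherwise. Finally, let
\[
\rho_k=(\hat w_k-w_k)'\bar Z_k,\qquad
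R^2=\max_{g=0,1}\frac1{|I_g|}\sum_{k\in I_g}\rho_k^2,\qquad
B^2=\E\|\bar Y\|^2,
\]
where $\bar Y=(\bar Y_1,\dots,\bar Y_N)'$.

\begin{theorem}[Convergence rate for H2SXL]\label{th:upper}
Let Assumptions~\ref{as:noise} and~\ref{as:design} hold, and let
$\hat e(x)\in[0,1]$ depend on the data in any way.

\noindent(a) For all $m,n,T_0,T_1$,
\[
\E\{\hat\tau(x)-\tau(x)\}^2\le\frac{2\|x\|^2}{\lambda}
\left\{\Big(\frac1m+\frac1n\Big)\frac{\nu^2}{T_1}+\E R^2\right\}.
\]
(b) Under Assumption~\ref{as:pre}, with $T_1$ depending on $T_0$ in any way,
both $\{\hat\tau(x)-\tau(x)\}^2$ and its conditional expectation given $\F$
are
\[
O_p\left(\Big(\frac1m+\frac1n\Big)\frac{\nu^2}{T_1}+\frac{B^2}{T_0}\right).
\]
Its unconditional expectation obeys the same bound if, in addition,
\eqref{eq:mom} holds and $\E\|\bar Y\|^4=O(B^4)$.
\end{theorem}

In (b), only the constant multiplying $B^2/T_0$ depends on $m$ and $n$. If the
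post-treatment outcomes have bounded second moments, then $B=O(1)$ and we
obtain \eqref{eq:true}. The original proof likewise needs those outcomes to
remain of order one.

\begin{coro}[The original rate]\label{co:orig}
In the setting of Theorem~\ref{th:upper}(b), the rate \eqref{eq:claim} holds
if either (i) $B=O(1)$ and $T_1=O(T_0)$, or (ii) $B^2=O(T_1^{-1})$.
\end{coro}

Indeed, $B^2/T_0$ is $O(T_1^{-1})$ in case (i), which suffices because $m,n$
are fixed, and it is $O((T_0T_1)^{-1})$ in case (ii). Case (ii) covers
post-treatment outcomes with mean zero and summable autocovariances.

\begin{coro}[Convergence rate for H2SDRL]\label{co:dr}
Let Assumption~\ref{as:noise} hold. Suppose that $J_1,J_2,\hat e$ depend only
on the design, that $0<c\le\hat e\le1-c$, and that both matrices
$N^{-1}\sum_{k\in J_l}X_kX_k'$ have eigenvalues in
$[\lambda,\Lambda]\subset(0,\infty)$. Then Theorem~\ref{th:upper} holds for
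$\hat\tau_{DR}$, with $1/N$ in place of $1/m+1/n$ and a constant
$C(c,\lambda,\Lambda)$ in place of $2/\lambda$.
\end{coro}

For the lower bound, let $m=n$ and $X_k=1$, and let all
$\xi_{i,t},\eta_{i,t}$ be independent uniform signs. Set
\begin{equation}\label{eq:ex}
Y_{i,t}(0)=\xi_{i,t},\quad
Y_{m+i,t}(0)=\xi_{i,t}+\tfrac12\eta_{i,t}\quad(i\le m),\qquad
Y_{k,t}(1)=Y_{k,t}(0)+1 .
\end{equation}
Thus $\tau=1$. We use the true propensity score, $\hat e=1/2$.

\begin{theorem}[The correction is necessary]\label{th:lower}
The panel \eqref{eq:ex} satisfies Assumptions~\ref{as:pre}--\ref{as:design}.
It also satisfies the hypotheses of Theorem~1 of \citet{shen2022}, with C.2
repaired as above. Yet:

\noindent(a) $\E(\hat\tau-\tau)^2\ge1/(768\,T_0)$ for all $m,T_0,T_1$.

\noindent(b) $T_0\,\E(\hat\tau-\tau)^2\to\infty$ as $m,T_0\to\infty$,
uniformly in $T_1$.

\noindent(c) If $m=1$, $T_0\to\infty$ and $T_1/T_0\to\infty$, then neither
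$(\hat\tau-\tau)^2$ nor its conditional expectation given $\F$ is
$O_p(T_1^{-1})$.
\end{theorem}

By (a) and (c), for a fixed set of units \eqref{eq:claim} can fail, both in
mean and in probability, whenever $T_1/T_0$ is unbounded. So the range in
Corollary~\ref{co:orig}(i) is exact. By (b), the coefficient of $T_0^{-1}$ in
the mean squared error must be allowed to depend on the number of units.
Taking $m=n=T_0$ shows that \eqref{eq:claim}, read as a uniform bound on the
mean squared error, fails even for $T_1=1$.

\begin{remark}[The gap in the original argument]
In bounding the second term of its Lemma~C.1, the original proof uses an
inequality of the form $\|\sum_tv_t\|^2\le\sum_t\|v_t\|^2$. In general the
right side needs a factor $T_1$. The cross terms need not vanish in
expectation, since every period shares the same error $\hat w_k-w_k$.
\end{remark}

\section{Discussions}

More post-treatment data reduce the noise in a synthetic learner, but they do
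not improve its weights. Our analysis has three limits. First, when the number
of units grows, Theorem~\ref{th:upper}(a) still applies, but bounding $\E R^2$
requires assumptions beyond fixed-dimensional limit laws. Second,
Theorem~\ref{th:lower} concerns this estimator and is not a minimax bound.
Third, we do not address Theorem~2 of \citet{shen2022}, an oracle expansion of
H2SDRL for general linear smoothers.

\begin{thebibliography}{99}
\bibitem[Abadie et al.(2010)]{abadie2010}
Abadie, A., Diamond, A. and Hainmueller, J. (2010). Synthetic control methods
for comparative case studies. \emph{J. Amer. Statist. Assoc.} 105, 493--505.

\bibitem[B\"uhlmann and van de Geer(2011)]{buhlmann2011}
B\"uhlmann, P. and van de Geer, S. (2011). \emph{Statistics for
High-Dimensional Data}. Springer.

\bibitem[Cattaneo et al.(2021)]{cattaneo2021}
Cattaneo, M. D., Feng, Y. and Titiunik, R. (2021). Prediction intervals for
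synthetic control methods. \emph{J. Amer. Statist. Assoc.} 116.
arXiv:1912.07120.

\bibitem[Chernozhukov et al.(2018)]{cwz2018}
Chernozhukov, V., W\"uthrich, K. and Zhu, Y. (2018). Debiasing and $t$-tests
for synthetic control inference on average causal effects. arXiv:1812.10820.

\bibitem[Hoshino and Nakakita(2026)]{hoshino2026}
Hoshino, T. and Nakakita, M. (2026). Shared-donor inference for fixed-set
heterogeneity in synthetic difference-in-differences. arXiv:2607.08324.

\bibitem[Kennedy(2020)]{kennedy2020}
Kennedy, E. H. (2020). Towards optimal doubly robust estimation of
heterogeneous causal effects. arXiv:2004.14497.

\bibitem[K\"unzel et al.(2019)]{kunzel2019}
K\"unzel, S. R., Sekhon, J. S., Bickel, P. J. and Yu, B. (2019). Metalearners
for estimating heterogeneous treatment effects using machine learning.
\emph{Proc. Natl. Acad. Sci.} 116, 4156--4165.

\bibitem[Lan et al.(2025)]{lan2025}
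Lan, H., Chang, H., Dillon, E. and Syrgkanis, V. (2025). A meta-learner for
heterogeneous effects in difference-in-differences. arXiv:2502.04699.

\bibitem[Levi et al.(2024)]{levi2024}
Levi, R., Paulson, E., Perakis, G. and Zhang, E. (2024). Heterogeneous
treatment effects in panel data. arXiv:2406.05633.

\bibitem[Li(2020)]{li2020}
Li, K. T. (2020). Statistical inference for average treatment effects
estimated by synthetic control methods. \emph{J. Amer. Statist. Assoc.} 115,
2068--2083.

\bibitem[Shen et al.(2022)]{shen2022}
Shen, Y., Wan, R., Cai, H. and Song, R. (2022). Heterogeneous synthetic
learner for panel data. arXiv:2212.14580.
\end{thebibliography}

\appendix
\numberwithin{equation}{section}
\section{Proofs}\label{ap:proofs}

\subsection{Proof for Lemma~\ref{lm:w}}\label{ap:lemma}
Fix $k$ and drop it from the notation. Let $\delta=\hat w-w$ and
$\kappa=\lambda_{\min}(G)>0$. The loss in \eqref{eq:fit} is no larger at
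$\hat w$ than at $w$. Expanding the squares gives
$\delta'\hat G\delta\le2S'\delta$, and hence
\[
\kappa\|\delta\|\le2\|S\|+\|\hat G-G\|\,\|\delta\| .
\]
With probability tending to one, $\|\hat G-G\|\le\kappa/2$, and then
$\|\delta\|\le4\|S\|/\kappa$. Since $\|\delta\|\le2$, we also always have
$\|\delta\|\le2(\|S\|+\|\hat G-G\|)/\kappa$. There are finitely many units, so
both claims follow. \qed

\subsection{Proof for Theorem~\ref{th:upper}}\label{ap:upper}

\textbf{Step 1: Weighted sums of imputed effects.}
Put $u_{k,t}=\zeta_{k,t}+\varepsilon^0_{k,t}$ for treated units and
$u_{k,t}=\zeta_{k,t}-\varepsilon^1_{k,t}$ for controls. By \eqref{eq:model},
\begin{equation}\label{eq:dec}
\tilde\Delta_k=X_k'\beta+\bar u_k\mp\rho_k .
\end{equation}
For any nonrandom $a=(a_k)_{k\in I_g}$,
\begin{equation}\label{eq:two}
\E\Big(\sum_ka_k\bar u_k\Big)^2\le\frac{\nu^2\|a\|^2}{T_1},\qquad
\Big(\sum_ka_k\rho_k\Big)^2\le|I_g|\,\|a\|^2R^2 .
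\end{equation}
The second bound is Cauchy--Schwarz. For the first, add the $L^2$ norms of the
$\zeta$ part and the $\varepsilon$ part. The former is at most
$\sigma\|a\|/\sqrt{T_1}$. The latter is at most $s\|a\|/\sqrt{T_1}$ for
uncorrelated units, and always at most
$s\|a\|_1/\sqrt{T_1}\le s\sqrt N\|a\|/\sqrt{T_1}$.

\textbf{Step 2: The two regressions.}
Let $L=\|x\|^2/\lambda$ and $Q=\sum_{k\in I_g}X_kX_k'$. Then
$\hat\tau_g(x)=\sum_{k\in I_g}a_k\tilde\Delta_k$ with $a_k=x'Q^{-1}X_k$, and
\begin{equation}\label{eq:ols}
\sum_ka_kX_k=x,\qquad\|a\|^2=x'Q^{-1}x\le L/|I_g| .
\end{equation}
Write $U_g=\sum_{k\in I_g}a_k\bar u_k$. By \eqref{eq:dec} and \eqref{eq:two},
\[
|\hat\tau_g(x)-\tau(x)|\le|U_g|+\sqrt L\,R,\qquad
\E U_g^2\le\frac{L\nu^2}{|I_g|\,T_1}.
\]
Since $\hat\tau(x)$ lies between $\hat\tau_0(x)$ and $\hat\tau_1(x)$,
\begin{equation}\label{eq:path}
\{\hat\tau(x)-\tau(x)\}^2\le2(U_0^2+U_1^2)+2LR^2 .
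\end{equation}
Taking expectations proves (a).

\textbf{Step 3: The rate.}
Each $\bar Z_k$ is a subvector of $\bar Y$, so $R^2\le r^2\|\bar Y\|^2$. The
factor $r^2$ is $\F$-measurable, and it is $O_p(T_0^{-1})$ by
Lemma~\ref{lm:w}. For any $W\ge0$, Markov's inequality shows that $W$ and
$\E(W\mid\F)$ are both $O_p(\E W)$. Applying this in \eqref{eq:path} to
$W=U_0^2+U_1^2$ and $W=\|\bar Y\|^2$ gives the two $O_p$ bounds in (b). Under
the fourth-moment conditions,
$\E R^2\le(\E r^4\,\E\|\bar Y\|^4)^{1/2}=O(B^2/T_0)$, and (a) gives the last
claim. \qed

\subsection{Proof for Corollary~\ref{co:dr}}
Let $h^l(z)$ be the OLS weights on $J_l$ for prediction at $z$. As in
\eqref{eq:ols}, $\sum_kh^l_k(z)X_k=z$ and
$\|h^l(z)\|^2\le\|z\|^2/(\lambda N)$. Put
$z=\sum_{k\in J_2}(1-q_k)h^2_k(x)X_k$. Both $q_k$ and $|1-q_k|$ are at most
$1/(2c)$, so $\|z\|\le\sqrt{\Lambda/\lambda}\,\|x\|/(2c)$.

By definition, $\hat\tau_{DR}(x)=\sum_ka_k\tilde\Delta_k$, where
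$a_k=q_kh^2_k(x)$ on $J_2$ and $a_k=h^1_k(z)$ on $J_1$. These weights depend
only on the design. They satisfy $\sum_ka_kX_k=x$ and
$\|a\|^2\le C'(c,\lambda,\Lambda)\|x\|^2/N$. Insert \eqref{eq:dec} and apply
\eqref{eq:two} on $I_0$ and on $I_1$. This gives (a), and Step~3 above gives
(b). \qed

\subsection{Proof for Theorem~\ref{th:lower}}

\textbf{Step 1: The hypotheses.}
Let $\mathbf e_1,\dots,\mathbf e_m$ be the standard basis. Model
\eqref{eq:model} holds with
\[
w_i=\tfrac45\mathbf e_i,\quad
\varepsilon^0_{i,t}=\tfrac15(\xi_{i,t}-2\eta_{i,t}),\qquad
w_{m+i}=\mathbf e_i,\quad
\varepsilon^0_{m+i,t}=\varepsilon^1_{m+i,t}=\tfrac12\eta_{i,t}.
\]
Each residual is centered, uncorrelated with its donors, and independent of
the residuals of the other units in its group. The pre-treatment data are
bounded and i.i.d.\ over time, and the donor second-moment matrices are $I$
and $\frac54I$. So the required laws of large numbers and central limit
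theorems hold. Also $\zeta_{k,t}=0$, and the normalized design matrices
equal $1$.

Before the units are numbered, let a fair coin decide which member of each
pair takes the treated role. The propensity score is then $1/2$. The original
ignorability assumption says that treatment is independent of each potential
outcome, given the unit's features and pre-treatment outcomes. It holds
because those outcomes determine the group: only treated units have integer
outcomes.

\textbf{Step 2: The bias.}
Here each OLS fit is a group mean, so
\begin{equation}\label{eq:bias}
\hat\tau-1=\frac1{2m}\sum_{i=1}^m(\mathbf 1'\hat w_{m+i}-1)+V .
\end{equation}
The term $V$ is a linear combination of the $\bar\xi_i$ and $\bar\eta_i$ with
bounded $\F$-measurable coefficients, so $\E(V\mid\F)=0$.

Fix $i$, and write $v=\hat w_{m+i}$ and $\theta=1-v_i\ge0$. For $l\ne i$,
changing the sign of the whole series $\xi_{l,\cdot}$ preserves the law of the
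data and changes the sign of $v_l$. Hence $\E v_l=0$, and
$\E(\mathbf 1'v-1)=-\E\theta$.

\textbf{Step 3: A lower bound on $\theta$.}
Let $A_l=T_0^{-1}\sum_{t\le T_0}\xi_{l,t}\eta_{i,t}$ for $l\le m$. These are
independent averages of $T_0$ uniform signs. We claim that
\begin{equation}\label{eq:theta}
8\theta\ge\|A\|_\infty-A_i .
\end{equation}
The right side is at most $2$, so we may assume $\theta<1$, that is, $v_i>0$.
The gradient of the loss \eqref{eq:fit} at $v$ is $-2T_0\gamma$, where
\[
\gamma=A/2-\hat G_{m+i}(v-\mathbf e_i).
\]
The constraint gives $\sum_{l\ne i}|v_l|\le\theta$, so
$\|v-\mathbf e_i\|_1\le2\theta$. The entries of $\hat G_{m+i}$ lie in
$[-1,1]$, so $\|\gamma-A/2\|_\infty\le2\theta$. For $0<h\le v_i$, every $l$
and $\omega\in\{-1,1\}$, the point $v+h(\omega\mathbf e_l-\mathbf e_i)$ is
feasible. Optimality of $v$ therefore gives $\|\gamma\|_\infty\le\gamma_i$.
Thus $\|A\|_\infty/2-2\theta\le A_i/2+2\theta$, which is \eqref{eq:theta}.

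\textbf{Step 4: Conclusion.}
Let $M=\E\|A\|_\infty$, which does not depend on $i$. Since $\E A_i=0$,
Steps 2 and 3 give $\E\hat\tau-1\le-M/16$, and so
$\E(\hat\tau-1)^2\ge M^2/256$. We have $\E A_1^2=1/T_0$ and
$\E A_1^4\le3/T_0^2$, so H\"older's inequality yields
\[
M\ge\E|A_1|\ge\frac{(\E A_1^2)^{3/2}}{(\E A_1^4)^{1/2}}
\ge\frac1{\sqrt{3T_0}} .
\]
This proves (a).

For (b), fix an integer $p$. By the central limit theorem and Fatou's lemma,
$\liminf\sqrt{T_0}\,M$ is at least the expected maximum absolute value of $p$
independent standard normal variables. That expectation is unbounded in $p$.

For (c), when $m=1$ we have exactly $\hat w_2=1+\min(A_1,0)/2$. So
\eqref{eq:bias} reads $\hat\tau-1=\min(A_1,0)/4+V$, with
$V=O_p(T_1^{-1/2})=o_p(T_0^{-1/2})$. The conditional mean squared error is at
least $\min(A_1,0)^2/16$. The probability of $A_1\le-T_0^{-1/2}$ has a
positive limit. Hence each of the two quantities in (c) exceeds $1/(32T_0)$
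with probability bounded away from zero for large $T_0$. Since
$T_1/T_0\to\infty$, neither is $O_p(T_1^{-1})$. \qed

\begin{remark}[H2SDRL]
In \eqref{eq:ex} every $q_k$ equals $1$. If $J_2$ consists of whole pairs,
then $\hat\tau_{DR}$ has the same expectation as $\hat\tau$, so (a) and (b)
apply to it. Corollary~5.1 of \citet{shen2022}, which states the rate
$(N^{-1}+T_0^{-1})T_1^{-1}$, therefore needs the same correction.
\end{remark}

\begin{remark}[The literal reading of Assumption C.2]\label{rm:literal}
Take $m=n=1$ and exchange the groups in \eqref{eq:ex}, so that
$Y_{1,t}(0)=\xi_t+\eta_t/2$ and $Y_{2,t}(0)=\xi_t$. Let $w_1=5/4$ and
$w_2=1$. This is permitted, since the original statement asks only for bounded
true weights. Each residual is now uncorrelated with its own unit's outcome,
so C.2 holds as printed. But $\hat w_2\to4/5$ in probability for any fitting
radius of at least $1$. As $T_0,T_1\to\infty$, we get $\hat\tau_1\to1$,
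$\hat\tau_0\to4/5$ and $\hat\tau\to9/10\ne\tau$. Under that reading, H2SXL
need not even be consistent.
\end{remark}

\end{document}
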